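\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{cla}{Property}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\EE}{\mathbb{E}}

\title{\LARGE \bf Distributed team formation on a given network:\\ convergence time and the number of matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coviello and Franceschetti proposed a memoryless algorithm by which leaders recruit followers over a bipartite network. They showed that on some networks it approaches stability quickly but attains it very slowly. We ask which networks are the slow ones. Let $r_k$ be the number of matchings that leave $k$ team positions vacant, divided by the number that leave $k-1$.

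Suppose first that each leader needs one follower. On every network and for every attainable target $k$, we prove that the number of rounds needed to leave fewer than $k$ positions vacant, from the worst initial matching, is $\max\{1,r_k\}$. This holds up to a factor polynomial in the network size and in the inverses of the request and acceptance probabilities. A refined bound avoids the loss in the network size. For example, on vertex-transitive networks and for fixed probabilities, the fraction of vacant positions falls below $\varepsilon$ in time polynomial in the degree and in $1/\varepsilon$. For arbitrary team sizes, on networks that admit a stable matching, the two probabilities can be tuned to reach stability in polynomial time if and only if $r_1$ is polynomially bounded.
\end{abstract}

\section{Introduction}
When agents coordinate through a fixed local rule, the speed of coordination is a property of the network that connects them. A worst-case analysis describes the least favorable network. It says little to someone who has a particular network and wants to know whether the rule will work there.

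We study this issue for the team formation algorithm of Coviello and Franceschetti~\cite{CF}. There are $n$ leaders and $m$ followers on the two sides of a bipartite network, and each leader needs a prescribed number of followers. In every round, each leader with a vacancy contacts a random neighbor with probability $p$. It prefers unmatched followers, and otherwise tries to take a follower from another team. A follower entertains each request with probability $q$. The total number of vacancies is the \emph{deficit}, and a matching without vacancies is \emph{stable}.

Two results are given in~\cite{CF}. If a stable matching exists and leaders have degree at most $\Delta$, the deficit falls below $\varepsilon m$ within $O(\varepsilon^{-1}(\Delta/pq)^{1/\varepsilon}m)$ rounds. On one sequence of networks $G_n$, filling the last vacancy takes $2^{\Omega(n/\log^2n)}$ rounds. Our question is: what property of a network determines how long the algorithm takes on it?

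The answer is a ratio of two counts. Let $Z_k$ be the number of matchings with deficit $k$, and let $r_k=Z_k/Z_{k-1}$ whenever $Z_{k-1}>0$. Let $\T_k$ be the median time to bring the deficit below $k$ from the worst initial matching. If every leader needs one follower, we prove that on every network
\begin{equation}\label{eq:main}
\frac{\max\{1,r_k\}}{2\Delta n}\ \le\ \T_k\ \le\ \Big(\frac{2\Delta n}{pq}\Big)^{C}\max\{1,r_k\},
\end{equation}
where $C$ is an absolute constant. If the index of the ratio is allowed to shift by $\varepsilon n$, the factors lost in~\eqref{eq:main} depend only on $\varepsilon$, $pq$, the degrees and the logarithm of the ratio.

For arbitrary team sizes we treat the time $\T_1$ to reach stability. We prove the lower bound for all $p,q$, and the upper bound when $pq$ is small enough. This characterizes the networks on which some choice of $p,q$ gives polynomial time.

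Several consequences follow for teams of size one and fixed $p,q$. On $G_n$, we get $\T_k=(1+1/k)^n$ up to polynomial factors, for all $k$. On vertex-transitive networks, such as even tori and hypercubes, the time is polynomial in $1/\varepsilon$ all the way down to exact stability. On networks of degree three it can be exponential, which answers a question in~\cite{CF}.

Sections~\ref{sec:problem} and~\ref{sec:algorithm} describe the model. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds for teams of size one, Section~\ref{sec:teams} treats larger teams, and Section~\ref{sec:examples} gives examples. Two lemmas may be useful elsewhere. Lemma~\ref{lem:rev} shows that, for teams of size one, simultaneous requests to matched followers define an exactly reversible chain, in spite of collisions. Lemma~\ref{lem:norm} shows that many disjoint routes to an improvement make the norm of this chain exponentially small in their number.

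\subsection{Related work}
The move in which an unmatched vertex takes over a neighbor appears in the Markov chains of Broder~\cite{broder} and of Jerrum and Sinclair~\cite{JS} for sampling matchings. In~\cite{JS}, the mixing time is bounded in terms of the ratio of near-perfect to perfect matchings. That is the closest earlier result, and we use its canonical paths and its encoding (Lemma~\ref{lem:paths}). Chen et al.~\cite{chen} removed the loss due to path length when the activity is fixed, and further improvements for sampling chains appear in~\cite{CVY,MY}. These chains make one local change per step, may delete edges, and are designed to be reversible. In the algorithm of~\cite{CF}, all leaders act at once and the matching never shrinks.

Sasaki and Hajek~\cite{SH} and Giel and Wegener~\cite{GW} analyzed simulated annealing and randomized local search for maximum matching. Like~\cite{CF}, they give a general approximation guarantee and a family of slow instances. For teams of size one, the algorithm is also a parallel form of random-walk insertion in cuckoo hashing~\cite{FPSS}. The strong bounds of Walzer~\cite{walzer} and of Bell and Frieze~\cite{BF} for that process concern random networks. Algorithms that keep state and exchange longer messages have better worst-case guarantees~\cite{LPP}. We know of no earlier two-sided estimate for the rule of~\cite{CF} that holds on each individual network.

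To handle simultaneous moves we use the noise operator and influences on product spaces~\cite{odonnell}. The idea of bounding the norm of a parallel update through a sum of local terms was suggested by the detectability lemma of Aharonov et al.~\cite{AALV}, although we do not use that lemma.

\section{Problem formulation}\label{sec:problem}
We follow the terminology of~\cite{CF}. Let $G=(L\cup F,E)$ be a bipartite network with $n$ leaders and $m$ followers, in which every leader has a neighbor. Let $\Delta$ and $D$ be the maximum degrees of the leaders and of the followers, so that $|E|\le\Delta n$. Leader $\ell$ has a constraint $c_\ell\ge1$. We say that $G$ has \emph{unit constraints} if every $c_\ell$ equals $1$. Logarithms are natural.

\begin{defn}[Matching and deficit]
A matching is a set $M\subseteq E$ with at most one edge at each follower and at most $c_\ell$ edges at each leader $\ell$. The followers matched to $\ell$ form its team $T_\ell(M)$. The deficit of $\ell$ is $d_\ell(M)=c_\ell-|T_\ell(M)|$, and $\ell$ is poor if $d_\ell(M)>0$. The deficit of $M$ is $d(M)=\sum_\ell d_\ell(M)$, and $M$ is stable if $d(M)=0$.
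\end{defn}

Let $d^*$ be the least deficit of a matching of $G$.

\begin{defn}[Counting ratio]
Let $\M_k$ be the set of matchings with deficit $k$, and let $Z_k=|\M_k|$. For $d^*<k\le\sum_\ell c_\ell$, put
$$r_k=Z_k/Z_{k-1},\qquad R_k=\max\{1,r_k\}.$$
\end{defn}

\section{The algorithm}\label{sec:algorithm}
Fix $p,q\in(0,1]$ and write $s=pq$. A round of the algorithm of~\cite{CF} has two stages.
\begin{enumerate}
\item Each poor leader that has a neighbor outside its team sends one request with probability $p$. The recipient is uniform among its unmatched neighbors if there are any, and otherwise uniform among the neighbors outside its team.
\item Each request survives with probability $q$. A follower with surviving requests picks one uniformly and joins its sender, leaving its previous team.
\end{enumerate}
All choices are independent. We call a surviving request, and its sender, \emph{active}. Let $M(t)$ be the matching after $t$ rounds. The following is immediate.

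\begin{cla}\label{cla:mono}
A follower that is matched, or that receives an active request, is matched in all later rounds. In particular, the deficit never increases.
\end{cla}

\begin{defn}[Convergence time]
Let $\tau_k=\min\{t:d(M(t))<k\}$. Then $\T_k$ is the least $t$ such that $\Pr(\tau_k\le t)\ge1/2$ for every initial matching.
\end{defn}

When $d^*=0$, $\T_1$ is the time to reach stability, and $\T_{\lceil\varepsilon m\rceil}$ is the time to reach a $(1-\varepsilon)$-approximate stable matching in the sense of~\cite{CF}.

\section{Convergence on a given network}\label{sec:upper}
In this section and the next, $G$ has unit constraints.

\begin{thm}\label{thm:upper}
Let $G$ have unit constraints, and let $d^*<j\le k\le n$. Put
$$a=k-j+1,\qquad \Lambda=\frac{4\Delta n}{a},\qquad \beta=\frac{8\Lambda^{12}R_j}{s^2}.$$
From every initial matching, the deficit falls below $k$ within $\lceil6\beta\log\beta\rceil$ rounds with probability at least $1-e^{-n}$.
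\end{thm}

If $a\ge\varepsilon n$ then $\Lambda\le4\Delta/\varepsilon$, so the number of agents enters the bound only through $R_j$.

The proof compares the algorithm with a chain that stays at a fixed deficit. For each leader $\ell$, let $\omega_\ell$ equal each neighbor of $\ell$ with probability $s/\deg\ell$, and the idle symbol $\bot$ with probability $1-s$. For each follower $f$, let $\omega_f$ be a uniformly random ranking of its neighbors. All these variables are independent.

\begin{defn}[Killed chain]
Let $X\subseteq L$, and let $M$ be a matching in which all leaders of $X$ are poor. In one step from $M$, each poor leader $\ell\notin X$ with $\omega_\ell\ne\bot$ requests $\omega_\ell$. If an unmatched follower is requested, the chain is killed. Otherwise, each requested follower joins its highest-ranked requester. We write $K_X(M,M')$ for the probability of arriving at $M'$, and set $K_X(M,M')=0$ if some leader of $X$ is not poor in $M$.
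\end{defn}

A step preserves the deficit and the set of unmatched followers. Define
$$\pi(M)=\prod_{\ell\text{ poor in }M}\deg\ell,\qquad \|\phi\|_\pi^2=\sum_M\pi(M)\phi(M)^2 .$$

\begin{lem}\label{lem:rev}
For all $X,M,M'$, we have $\pi(M)K_X(M,M')=\pi(M')K_X(M',M)$. In particular, $\sum_M\pi(M)K_X(M,M')\le\pi(M')$.
\end{lem}
\begin{IEEEproof}
By symmetry we may assume $K_X(M,M')>0$. Let $S$ be the set of followers whose leaders in $M$ and $M'$ differ. Requests come only from poor leaders, so $S$ must be exactly the set of requested followers. Let $Y$ be the set of their leaders in $M'$, and $Y'$ the set of their leaders in $M$. For some set $H$, the poor leaders of $M$ and of $M'$ are the disjoint unions $X\cup H\cup Y$ and $X\cup H\cup Y'$.

The step leads from $M$ to $M'$ exactly when each leader of $Y$ requests its follower in $M'$, each leader of $H$ is idle or requests a follower of $S$, and all requests from $H$ lose. Let $h_f$ be the number of requests from $H$ to $f$. Then
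$$K_X(M,M')=\kappa\prod_{\ell\in Y}\frac{s}{\deg\ell},\qquad
\kappa=\EE\Big[\mathbf 1\{\omega_\ell\in S\cup\{\bot\}\text{ for all }\ell\in H\}\prod_{f\in S}\frac1{1+h_f}\Big].$$
The same formula holds for $K_X(M',M)$, with $Y'$ in place of $Y$ and the same $\kappa$. Both sides of the identity therefore equal $\kappa s^{|S|}\prod_{\ell\in X\cup H}\deg\ell$. The last claim follows because the rows of $K_X$ sum to at most one.
\end{IEEEproof}

The \emph{record} of a round of the algorithm is the pair $(Q,A)$, where $Q\subseteq E$ is the set of active requests to unmatched followers and $A\subseteq Q$ is the set of those accepted. Let $U_{Q,A}(M,M')$ be the probability that a round starting at $M$ has record $(Q,A)$ and ends at $M'$. It vanishes unless $A\subseteq M'$.

\begin{lem}\label{lem:dom}
Let $X$ be the set of leaders in $Q$. If $A\subseteq M'$, then
$$U_{Q,A}(M,M')\le s^{|Q|}K_X(M,M'\setminus A)\qquad\text{and}\qquad \pi(M'\setminus A)\le\Delta^{|A|}\pi(M').$$
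\end{lem}
\begin{IEEEproof}
Suppose that the record is possible from $M$. The $|Q|$ leaders of $X$ must be active, which has probability $s^{|Q|}$, and they do not affect matched followers. A poor leader outside $X$ with an unmatched neighbor must be inactive. This has probability $1-s=\Pr(\omega_\ell=\bot)$. The active request of any other poor leader $\ell$ has the law of $\omega_\ell$.

Thus every pattern of active requests outside $X$ that is compatible with the record has the same probability in the killed chain, and does not kill it. Matched followers resolve these requests in the same way in both processes, and they must produce $M'\setminus A$. This proves the first inequality. The second follows from the definition of $\pi$.
\end{IEEEproof}

The main estimate is the following. Let $\Omega$ be the set of matchings with deficit at least $k$.

\begin{lem}\label{lem:norm}
In the setting of Theorem~\ref{thm:upper}, let $|X|\le a/2$. Then $\|K_X\phi\|_\pi\le e^{-2\Delta n/\beta}\|\phi\|_\pi$ for every function $\phi$ on $\Omega$.
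\end{lem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:norm}.
\end{IEEEproof}

When $\beta$ is bounded, this norm is exponentially small in $n$. A direct comparison of Dirichlet forms would only keep it away from one, and would cost a factor $n$ in Theorem~\ref{thm:upper}.

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $t=\lceil6\beta\log\beta\rceil$. A \emph{history} is a possible sequence of records $(Q_1,A_1),\dots,(Q_t,A_t)$. By Property~\ref{cla:mono}, the sets $Q_i$ are disjoint and $\sum_i|A_i|\le n$. A history is determined by saying, for each edge, in which $Q_i$ it lies (if any) and whether it was accepted. So there are at most $(2t+1)^{\Delta n}$ histories.

Fix a history, and restrict the matrices $U_i=U_{Q_i,A_i}$ to $\Omega$. Since $\pi\ge1$, the probability that this history occurs and $\tau_k>t$ is
$$(U_1\cdots U_t\mathbf 1)(M(0))\le\|U_1\cdots U_t\mathbf 1\|_\pi .$$
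Each leader is either poor or matched to one of its neighbors, so $\|\mathbf 1\|_\pi^2\le\prod_\ell(2\deg\ell)\le(2\Delta)^n$.

Let $X_i$ be the set of leaders in $Q_i$. By Lemma~\ref{lem:dom}, $U_i$ is entrywise at most $K_{X_i}V_i$. Here $(V_i\phi)(M)=\phi(M\cup A_i)$ if $M$ is disjoint from $A_i$ and $M\cup A_i\in\Omega$, and $(V_i\phi)(M)=0$ otherwise. The same lemma shows that $V_i$ has norm at most $\Delta^{|A_i|/2}$.

Each $K_{X_i}$ is self-adjoint and substochastic, so it has norm at most one. At most $2\Delta n/a=\Lambda/2\le t/2$ rounds have $|Q_i|>a/2$, and Lemma~\ref{lem:norm} applies to all the others. Summing over histories and using $2\Delta\le2^\Delta$, we obtain
$$\Pr(\tau_k>t)\le(2t+1)^{\Delta n}\,\Delta^{n/2}(2\Delta)^{n/2}\,e^{-\Delta nt/\beta}\le\big(6t\,e^{-t/\beta}\big)^{\Delta n}.$$
Finally, $\beta\ge8$ gives $6te^{-t/\beta}\le42\beta^{-5}\log\beta\le1/e$. This proves the theorem.

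\section{Slow convergence}\label{sec:lower}
We now show that a large ratio forces the algorithm to be slow.

\begin{thm}\label{thm:lower}
Let $G$ have unit constraints, let $d^*<j\le k\le n$, and put $a=k-j+1$. Then
$$\T_k\ge\frac{r_k}{2s\Delta n}\qquad\text{and}\qquad \T_j\ge\frac an\cdot\frac{r_k}{12s(1+s)^D\Delta^2}.$$
\end{thm}

Together, the two theorems answer our question for unit constraints.

\begin{cor}\label{cor:main}
Let $G$ have unit constraints.
\begin{itemize}
\item[(i)] The bounds~\eqref{eq:main} hold for all $p,q\in(0,1]$ and all $d^*<k\le n$.
\item[(ii)] If $d^*=0$, $1\le k\le n/2$ and $\varepsilon=k/n$, then
$$C_1\,\varepsilon\,r_{2k}\ \le\ \T_k\ \le\ C_2\,\varepsilon^{-12}R_{\lceil k/2\rceil}\log\big(R_{\lceil k/2\rceil}/\varepsilon\big),$$
where $C_1,C_2>0$ depend only on $\Delta$, $D$ and $s$.
\end{itemize}
\end{cor}
\begin{IEEEproof}
For (i), take $j=k$ in both theorems, and use $\T_k\ge1$ and $R_k\le Z_k\le(\Delta+1)^n$. For (ii), apply Theorem~\ref{thm:upper} to the indices $\lceil k/2\rceil\le k$, and Theorem~\ref{thm:lower} to the indices $k\le2k$.
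\end{IEEEproof}

A \emph{deficit-decreasing path} relative to $M$ is a path
\begin{equation}\label{eq:path}
P=\ell_0,f_1,\ell_1,\dots,f_h,\ell_h,f_{h+1}\qquad(h\ge0)
\end{equation}
in which $\ell_0$ is poor, $f_{h+1}$ is unmatched, and $(\ell_i,f_i)\in M$ for $1\le i\le h$. Let $\PP(M,N)$ be the set of components of the symmetric difference $M\oplus N$ that are such paths. The components of $M\oplus N$ are alternating paths and cycles, and $\PP(M,N)$ consists of those with one more edge from $N$ than from $M$. Hence, as in~\cite{HK},
\begin{equation}\label{eq:HK}
|\PP(M,N)|-|\PP(N,M)|=d(M)-d(N).
\end{equation}

Put $W_i=\sum_{M\in\M_i}\pi(M)$. The next lemma is a weighted form of the switching proof that the matching numbers are log-concave~\cite{kratt}.

\begin{lem}\label{lem:switch}
If $d^*<i\le k$, then $W_i\ge r_kW_{i-1}$.
\end{lem}
\begin{IEEEproof}
For $(M,N)\in\M_k\times\M_{i-1}$, the set $\PP(M,N)$ is nonempty by~\eqref{eq:HK}. For each $P$ in it, send mass $\pi(N)/|\PP(M,N)|$ to the pair
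$$(M',N')=(M\oplus P,N\oplus P)\in\M_{k-1}\times\M_i.$$
The total mass sent is $Z_kW_{i-1}$. We have $\pi(N)\le\pi(N')$ and $P\in\PP(N',M')$, and~\eqref{eq:HK} gives
$$|\PP(N',M')|=|\PP(N,M)|+1\le|\PP(M,N)|.$$
Since $(M',N',P)$ determines $(M,N)$, the pair $(M',N')$ receives mass at most $\pi(N')$. Thus $Z_kW_{i-1}\le Z_{k-1}W_i$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Draw $M(0)$ from $\M_k$ with probabilities $\pi(M)/W_k$. A lower bound for this random start is also a lower bound for the worst start. Consider a history of $t$ rounds with $\sum_i|A_i|=b$. By Lemmas~\ref{lem:rev} and~\ref{lem:dom} and induction on $t$,
\begin{equation}\label{eq:forward}
\Pr\big(\text{the history occurs and }M(t)=M\big)\le s^{\sum_i|Q_i|}\,\Delta^b\,\frac{\pi(M)}{W_k}\qquad(M\in\M_{k-b}).
\end{equation}

Let $x(M)$ be the number of edges between poor leaders and unmatched followers. A round starting at $M$ lowers the deficit with probability at most $s\,x(M)$. Adding such an edge gives a matching with deficit one less, so $\sum_{M\in\M_k}\pi(M)x(M)\le\Delta nW_{k-1}$. All records are empty until the deficit first drops. Therefore~\eqref{eq:forward} and Lemma~\ref{lem:switch} give $\Pr(\tau_k\le t)\le ts\Delta n/r_k$, which is the first bound.

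For the second bound, note that every edge of $Q_i$ shares its follower with an edge of $A_i$. A history is thus specified by its $b$ accepted edges and, for each of them, a round and a set of competing edges at the same follower. So the sum of $s^{\sum_i|Q_i|}$ over the histories with $b$ accepted edges is at most $\binom{\Delta n}{b}\big(ts(1+s)^D\big)^b$. Lemma~\ref{lem:switch} gives $W_{k-b}/W_k\le r_k^{-b}$. Hence, for $b\ge1$,
$$\Pr\big(d(M(t))=k-b\big)\le\Big(\frac{e\,\Delta^2n\,ts(1+s)^D}{b\,r_k}\Big)^b.$$
If $t$ is at most the claimed bound and $b\ge a$, the right side is at most $4^{-b}$. Summing over $b\ge a$ gives $\Pr(\tau_j\le t)\le1/3$. This proves the theorem.

\section{Larger teams}\label{sec:teams}
With general constraints, a leader can lose several followers in a round but can gain only one, so a round need not be reversible. The ratio $r_1$ still governs the time to stability when requests are infrequent.

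\begin{thm}\label{thm:teams}
Let $G$ have arbitrary constraints and admit a stable matching.
\begin{itemize}
\item[(i)] For all $p,q\in(0,1]$, we have $\T_1\ge r_1/(2m^2s)$.
\item[(ii)] If $s\le1/(112\,m^{11}R_1)$, then $\T_1\le28\,m^9R_1/s$.
\end{itemize}
Consequently, for a family of such networks, $p$ and $q$ can be chosen for each network so that $\T_1$ is polynomially bounded in $m$ if and only if $r_1$ is polynomially bounded in $m$.
\end{thm}

The proof is in Appendix~\ref{app:teams}. At deficit one only one leader can act, and for small $s$ it is unlikely that two leaders ever act together. Single moves are reversible for a suitable weight, so the method of~\cite{JS} applies after each leader $\ell$ is split into $c_\ell$ copies.

\section{Examples}\label{sec:examples}
Throughout this section the constraints are unit and $p,q$ are fixed.

\begin{example}[The networks $G_n$]
The network $G_n$ of~\cite{CF} has the edges $(\ell_i,f_j)$ for $1\le j\le i\le n$. Read a matching edge $(\ell_i,f_j)$ as saying that $j-1$ immediately precedes $i$ in a block. This is the classical bijection between $\M_k$ and the partitions of $\{0,\dots,n\}$ into $k+1$ blocks. Let $\sigma_k$ be the probability that $n+1$ random balls occupy all of $k$ boxes. Then $Z_{k-1}=k^{n+1}\sigma_k/k!$, so
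$$r_k=\frac1k\Big(1+\frac1k\Big)^n\frac{\sigma_{k+1}}{\sigma_k}.$$
Rethrowing the balls of the last box shows that $\sigma_{k+1}\le\sigma_k$. If $k+1\le(n+1)/(2\log(n+1))$, a union bound gives $\sigma_{k+1}\ge1/2$. Otherwise $(1+1/k)^n\le(n+1)^4$. In both cases
$$(n+1)^{-4}(1+1/k)^n\le R_k\le(1+1/k)^n.$$
By Corollary~\ref{cor:main}, $\T_k=(1+1/k)^n\,n^{\pm O(1)}$ uniformly in $k$. Stability takes $2^{n\pm O(\log n)}$ rounds, and $\T_k$ is polynomial exactly when $k=\Omega(n/\log n)$.
\end{example}

\begin{example}[Zeros of the matching polynomial]
Let $d^*=0$. Heilmann and Lieb~\cite{HL} proved that $\sum_kZ_kx^{n-k}=\prod_{i=1}^n(1+\lambda_ix)$ for real numbers $0<\lambda_1\le\dots\le\lambda_n$. For $S\subseteq\{1,\dots,n\}$, put $z_S=Z_0\prod_{i\in S}\lambda_i^{-1}$, so that $Z_k=\sum_{|S|=k}z_S$. Double counting gives
$$kZ_k=\sum_{|S|=k-1}z_S\sum_{i\notin S}\lambda_i^{-1},\qquad (n-k+1)Z_{k-1}=\sum_{|S|=k}z_S\sum_{i\in S}\lambda_i .$$
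It follows that
\begin{equation}\label{eq:zeros}
\frac1{k\lambda_k}\le r_k\le\frac n{\lambda_1+\dots+\lambda_k}.
\end{equation}
Also $\lambda_k\le\sum_i\lambda_i=|E|$. So $\T_k$ equals $1/\lambda_k$ up to a factor polynomial in $\Delta n$.
\end{example}

\begin{example}[Vertex-transitive networks]
Let $G$ be vertex-transitive with degree $\Delta\ge2$. Csikv\'ari~\cite[Theorem 1.9]{csikvari} proved that $\lambda_i\ge\frac{\Delta^2}{4(\Delta-1)}\frac{i^2}{n^2}$, which is at least $i^2/n^2$. By~\eqref{eq:zeros}, $r_j\le3(n/j)^3$. Theorem~\ref{thm:upper} with $j=\lceil k/2\rceil$ now gives
$$\T_{\lceil\varepsilon n\rceil}\le(\Delta/\varepsilon)^{O(1)}\qquad\text{for all }1/n\le\varepsilon\le1 .$$
The general guarantee of~\cite{CF} is exponential in $1/\varepsilon$ and linear in the network size. Here the choice $\varepsilon=1/n$ gives exact stability in polynomial time.
\end{example}

\begin{example}[Degree three]
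It is asked in~\cite{CF} whether slow convergence is possible when the degrees grow more slowly than in $G_n$. For some constant $C_3>1$ and arbitrarily large $n$, there are $3$-regular bipartite networks with $r_1>C_3^n$~\cite[Section 5]{csikvari}. On these networks, Theorem~\ref{thm:lower} gives $\T_1\ge C_3^n/(6n)$.
\end{example}

\begin{example}[Predicting the time]
Add $k$ followers adjacent to all original leaders, and $m-n+k$ leaders adjacent to all original followers. The new network has $k!\,(m-n+k)!\,Z_k$ perfect matchings, and this number can be approximated within a constant factor in randomized polynomial time~\cite{JSV}. So $\T_k$ can be estimated within a polynomial factor in randomized polynomial time, even when it is far too large to observe by simulation.
\end{example}

\section{Discussion}
For teams of size one and fixed $p,q$, the numbers $Z_k$ determine every convergence time up to a polynomial factor. Two networks with the same matching numbers and the same numbers of agents therefore have polynomially comparable times, however different they look. In particular, when $n=m$, exchanging the roles of leaders and followers cannot remove an exponential delay.

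We have not optimized the polynomial factors. Our lower bounds concern the worst initial matching, and the algorithm may be faster from the empty one. We do not know whether the factor $(1+s)^D$ in Theorem~\ref{thm:lower} can be replaced by a polynomial in $D$. The main open case is that of larger teams with constant $p$ and $q$. There we have shown that a polynomial bound on $r_1$ is necessary for stability in polynomial time, but not that it is sufficient.

\appendices
\section{Proof of Lemma~\ref{lem:norm}}\label{app:norm}
We regard the outcome of two steps as a function of the agents' random choices. First, we show that a large norm would make the total influence of these choices small. Second, we show that along each deficit-decreasing path some choices must have substantial influence. Third, we add up the contributions of many disjoint paths.

\subsection{Influences}
Let $\Omega_X$ be the set of matchings in $\Omega$ in which all leaders of $X$ are poor. It is enough to bound the norm $\rho$ of $K_X$ on $\Omega_X$, and we may assume $\rho>0$. The matrix $K_X$ is nonnegative and self-adjoint, so by the Perron--Frobenius theorem there is a function $\phi$ with $K_X\phi=\rho\phi$ and $\|\phi\|_\pi=1$.

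Give each agent $v\in L\cup F$ two independent copies $\omega^1_v,\omega^2_v$ of its variable, and treat the pair as one coordinate of a finite product probability space. For $M\in\Omega_X$, run two steps of the killed chain from $M$, using $\omega^1$ and then $\omega^2$. Let $g_M(\omega)$ be the value of $\phi$ at the result, or $0$ if the chain is killed. By Lemma~\ref{lem:rev},
\begin{equation}\label{eq:moments}
\EE g_M=\rho^2\phi(M),\qquad \sum_{M\in\Omega_X}\pi(M)\,\EE g_M^2\le1 .
\end{equation}

For each coordinate, choose an orthonormal basis of functions that contains the constant $1$. The products $\chi$ of these functions form an orthonormal basis of the product space. Let $S(\chi)$ be the set of coordinates at which the factor of $\chi$ is not constant. For a function $u$ on this space and $0<\theta\le1$, write $\hat u(\chi)=\EE[u\chi]$ and
$$\|u\|_\theta^2=\sum_\chi\theta^{|S(\chi)|}\hat u(\chi)^2,\qquad I_v(u)=\sum_{\chi:\,v\in S(\chi)}\theta^{|S(\chi)|}\hat u(\chi)^2 .$$
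Then $\|\cdot\|_\theta$ is a norm, and $I_v(u-u')\le2I_v(u)+2I_v(u')$.

The function $\Phi(\theta)=\sum_M\pi(M)\|g_M\|_\theta^2$ is a polynomial with nonnegative coefficients. By~\eqref{eq:moments}, its constant term is $\rho^4$ and $\Phi(1)\le1$. So $\log\Phi$ increases by at most $4\log(1/\rho)$ on $[1/2,1]$. By the mean value theorem, some $\theta\in[1/2,1]$ satisfies
\begin{equation}\label{eq:small}
\I:=\sum_{M\in\Omega_X}\pi(M)\sum_vI_v(g_M)=\theta\,\Phi'(\theta)\le8\log(1/\rho)\,\Phi(\theta).
\end{equation}
We fix this $\theta$.

\begin{lem}\label{lem:vanish}
Suppose that $u$ vanishes on an event $\A$ of positive probability that depends only on the coordinates in a set $J$. Then
$$\|u\|_\theta^2\le\frac{2^{|J|}}{\Pr(\A)}\sum_{v\in J}I_v(u).$$
\end{lem}
\begin{IEEEproof}
Write $u=\sum_\psi u_\psi\psi$, where $\psi$ ranges over the basis functions of the coordinates outside $J$, and $u_\psi$ depends only on the coordinates in $J$. Each $u_\psi$ vanishes on $\A$. By the Cauchy--Schwarz inequality, $(\EE u_\psi)^2\le(1-\Pr(\A))\,\EE u_\psi^2$, that is, $\Pr(\A)\,\EE u_\psi^2\le\operatorname{Var}u_\psi$. Hence
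$$\|u\|_\theta^2\le\sum_\psi\theta^{|S(\psi)|}\EE u_\psi^2\le\frac1{\Pr(\A)}\sum_\psi\theta^{|S(\psi)|}\operatorname{Var}u_\psi
\le\frac{\theta^{-|J|}}{\Pr(\A)}\sum_{\chi:\,S(\chi)\cap J\ne\emptyset}\theta^{|S(\chi)|}\hat u(\chi)^2 .$$
The last sum is at most $\sum_{v\in J}I_v(u)$, and $\theta\ge1/2$.
\end{IEEEproof}

\subsection{The contribution of one path}
Given a path $P$ as in~\eqref{eq:path} and $0\le i\le h$, let $M_i$ be obtained from $M$ by moving $f_1,\dots,f_i$ to $\ell_0,\dots,\ell_{i-1}$, respectively. The poor leaders of $M_i$ are those of $M$, with $\ell_0$ replaced by $\ell_i$. In particular, $M_0=M$ and $\pi(M)\le\Delta\,\pi(M_i)$.

Fix $M\in\Omega_X$ and $N\in\M_{j-1}$. Call $P\in\PP(M,N)$ \emph{good} if it avoids $X$ and the degrees of its followers sum to at most $\Lambda$. By~\eqref{eq:HK}, $\PP(M,N)$ contains at least $a$ paths, and they are vertex-disjoint. At most $a/2$ of them meet $X$, and at most $\Delta n/\Lambda=a/4$ violate the degree condition. So at least $a/4$ are good. A good path has $h+1\le\Lambda$. Since $\Lambda\ge4\Delta$, all its vertices have degree at most $\Lambda$.

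Let $P$ be good, so that every $M_i$ lies in $\Omega_X$. Let $J_i$ be the set of vertices within distance four of $\ell_i$ along $P$, and put $\I_i=\sum_{v\in J_i}I_v(g_{M_i})$. We claim that
\begin{equation}\label{eq:onepath}
\|g_M\|_\theta^2\le\frac{64\Delta^2\Lambda^3}{s^2}\sum_{i=0}^h\I_i .
\end{equation}

For $0\le i\le h-2$, consider the event that $\omega^1_{\ell_i}=f_{i+1}$, that $\omega^1_{\ell_{i+2}}=f_{i+2}$, and that in the first step $f_{i+1}$ ranks $\ell_i$ last and $f_{i+2}$ ranks $\ell_{i+2}$ last. This event has probability at least $s^2/(\Delta\Lambda)^2$. It depends on four coordinates, all in $J_i\cap J_{i+2}$.

On this event, the chains started at $M_i$ and $M_{i+2}$ agree after one step. Indeed, they have the same unmatched followers, and the same poor leaders apart from $\ell_i$ and $\ell_{i+2}$. So they are killed together. If they survive, each follower other than $f_{i+1}$ and $f_{i+2}$ does the same in both. If one of the common poor leaders requests $f_{i+1}$, the highest-ranked of them gets it in both chains. Otherwise $f_{i+1}$ ends with $\ell_i$ in both, by moving in the first chain and by staying in the second. In the same way, $f_{i+2}$ either goes to the same common poor leader or ends with $\ell_{i+2}$ in both.

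Thus $g_{M_i}-g_{M_{i+2}}$ vanishes on the event, and Lemma~\ref{lem:vanish} gives
\begin{equation}\label{eq:step}
\|g_{M_i}-g_{M_{i+2}}\|_\theta^2\le\frac{32\Delta^2\Lambda^2}{s^2}(\I_i+\I_{i+2}).
\end{equation}

Let $h'$ be the largest even integer not exceeding $h$. If $h'=h$, the chain from $M_{h'}$ is killed when $\omega^1_{\ell_h}=f_{h+1}$. If $h'=h-1$, it is killed when $\omega^1_{\ell_{h-1}}=f_h$ and $\omega^2_{\ell_h}=f_{h+1}$. This is because the first request makes $\ell_h$ poor whoever wins $f_h$, while $f_{h+1}$ stays unmatched. In both cases, Lemma~\ref{lem:vanish} gives
$$\|g_{M_{h'}}\|_\theta^2\le\frac{4\Delta^2}{s^2}\,\I_{h'}.$$
Now write $g_M=(g_{M_0}-g_{M_2})+\dots+(g_{M_{h'-2}}-g_{M_{h'}})+g_{M_{h'}}$. There are at most $\Lambda$ terms, and each $\I_i$ occurs in at most two of their bounds. The triangle and Cauchy--Schwarz inequalities give~\eqref{eq:onepath}.

\subsection{Summing over paths}
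The next lemma is the encoding of Jerrum and Sinclair~\cite{JS}. It holds on any network with unit constraints.

\begin{lem}\label{lem:paths}
Fix a matching $M'$ and an edge $(\ell,f)$. There are at most $Z_j$ tuples $(M,N,P,i)$ with $N\in\M_{j-1}$, $P\in\PP(M,N)$, $M_i=M'$ and $(\ell_i,f_{i+1})=(\ell,f)$.
\end{lem}
\begin{IEEEproof}
Let $P'$ be the part of $P$ from $\ell_0$ to $\ell_i$, and put $N'=(N\setminus\{(\ell,f)\})\oplus P'$. Then $N'\in\M_j$ and $M'=M\oplus P'$. The leader $\ell_i$ is poor in $M'$, and $\ell_0$ is poor in $N'$. So $P'$ is the component of $\ell$ in $M'\oplus N'$ (a single vertex if $i=0$). Hence $N'$ determines $P'$, and then $i$, $M$ and $N$. Finally, $P$ is the component of $\ell$ in $M\oplus N$.
\end{IEEEproof}

Multiply~\eqref{eq:onepath} by $\pi(M)$, and sum over $M\in\Omega_X$, $N\in\M_{j-1}$ and good $P$. The left side is at least $(a/4)Z_{j-1}\Phi(\theta)$.

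On the right side, use $\pi(M)\le\Delta\,\pi(M_i)$, and count how often a given term $\pi(M')I_v(g_{M'})$ occurs. The leader $\ell_i$ is reached from $v$ in at most four steps through vertices of degree at most $\Lambda$. So there are at most $2\Lambda^4$ choices for $\ell_i$, and then at most $\Delta$ for $f_{i+1}$. By Lemma~\ref{lem:paths}, the term occurs at most $2\Lambda^4\Delta Z_j$ times. Therefore
$$\frac a4\,Z_{j-1}\,\Phi(\theta)\le\frac{128\,\Delta^4\Lambda^7}{s^2}\,Z_j\,\I .$$
Combining this with~\eqref{eq:small} and $\Delta\le\Lambda/4$, we get
$$8\log\frac1\rho\ \ge\ \frac{as^2}{512\,\Delta^4\Lambda^7r_j}\ \ge\ \frac{as^2}{2\Lambda^{11}R_j}\ =\ \frac{16\Delta n}{\beta}.$$
This proves Lemma~\ref{lem:norm}.

\section{Proof of Theorem~\ref{thm:teams}}\label{app:teams}
Since a stable matching exists, $n\le\sum_\ell c_\ell\le m$ and $c_\ell\le\deg\ell\le m$. Each poor leader thus has a neighbor outside its team, and is active with probability $s$. We study a process with one active leader at a time, and then couple it with the algorithm.

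\subsection{The sequential process}
In a round of the \emph{sequential process}, at most one leader is active. Each poor leader is that one with probability $s$, and it then acts as in the algorithm. The process is well defined if $sm\le1$. At deficit one it is well defined for all $s$, and coincides with the algorithm.

Let $y_\ell(M)=\deg\ell-|T_\ell(M)|$, and extend the weight $\pi$ by
$$\pi(M)=\prod_\ell\frac{y_\ell(M)!}{(\deg\ell-c_\ell)!},\qquad\text{so that}\qquad 1\le\pi(M)\le m^{d(M)}.$$
As before, $W_k=\sum_{M\in\M_k}\pi(M)$. Write $M\to M'$ if $M'$ arises when a poor leader $\ell$ takes a neighboring follower from another leader $\ell'$. Define a matrix $K$ on $\M_k$ by $K(M,M')=s/y_\ell(M)$ for each such move, and by $K(M,M)=1-s\,|\{\ell:\ell\text{ is poor in }M\}|$. Its other entries are zero.

The matrix $K$ is substochastic. Each move can be undone, and $\pi(M')/\pi(M)=y_{\ell'}(M')/y_\ell(M)$, so $K$ is reversible with respect to $\pi$. Call $M$ \emph{open} if some poor leader has an unmatched neighbor. From a matching that is not open, the sequential process moves according to $K$.

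\subsection{The lower bound}
From an open matching of deficit one, the algorithm either stays put or becomes stable. So its transition probabilities within $\M_1$ are at most those of $K$. Start from the distribution $\pi/W_1$ on $\M_1$. By reversibility, $\Pr(M(t)=M)\le\pi(M)/W_1\le m/Z_1$ for all $t$ and all $M\in\M_1$.

Each open matching in $\M_1$ is a stable matching with one edge removed, so there are at most $mZ_0$ of them. Hence $\Pr(\tau_1\le t)\le tsm^2/r_1$, which proves (i).

\subsection{The upper bound}
Let $\hat G$ be the network with unit constraints obtained by replacing each leader $\ell$ with $c_\ell$ copies. A matching $M$ of $G$ has $\prod_\ell c_\ell!/d_\ell(M)!$ lifts to $\hat G$. Since $0!=1!$, the matching numbers of $\hat G$ satisfy $\hat Z_1/\hat Z_0=r_1$.

Divide $\pi(M)$ equally among the lifts of $M$, and call the resulting weight $\hat\pi$. It is proportional to $\prod_\ell y_\ell(M)!\,d_\ell(M)!$. Transferring one unit of deficit between two leaders therefore lowers $\hat\pi$ by a factor of at most $m^2$.

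Fix $k\ge1$. Let $\phi$ be a function on $\M_k$ that vanishes on open matchings, and regard it also as a function of their lifts. For each lift $\hat M$ and each stable matching $\hat N$ of $\hat G$, choose a path in $\PP(\hat M,\hat N)$. Let $\hat M_0,\dots,\hat M_h$ be the matchings along it, as in Appendix~\ref{app:norm}. The last one is open, so
$$\phi(\hat M)^2\le m\sum_{i<h}\big(\phi(\hat M_i)-\phi(\hat M_{i+1})\big)^2 .$$
Multiply by $\hat\pi(\hat M)$, which is at most $m^2\hat\pi(\hat M_i)$, and sum over $\hat M$ and $\hat N$. By Lemma~\ref{lem:paths}, each move of $\hat G$ occurs at most $\hat Z_1$ times. A move between copies of the same leader contributes zero. From a given lift of $M$, at most $m$ moves project to a given move $M\to M'$. Dividing by $\hat Z_0$ and using $K(M,M')\ge s/m$, we obtain
$$\|\phi\|_\pi^2\le m^4r_1\sum_{M\to M'}\pi(M)\big(\phi(M)-\phi(M')\big)^2\le\frac{2m^5R_1}{s}\,\langle\phi,\phi-K\phi\rangle_\pi .$$

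Put $\delta=s/(2m^5R_1)$. The restriction of $K$ to the matchings that are not open is nonnegative and self-adjoint. Its norm is thus its largest eigenvalue, which is at most $1-\delta$ by the last display. Also $W_k\le m^m(m+1)^m\le e^{2m^2}$. So from any start in $\M_k$, the sequential process avoids open matchings for $t$ rounds with probability at most $e^{m^2}(1-\delta)^t$. The expected time to reach one is at most $(m^2+1)/\delta+1\le6m^7R_1/s$.

From an open matching, some leader becomes active within $1/s$ rounds in expectation. With probability at least $1/m$ it has an unmatched neighbor, and the deficit drops. The expected time per unit of deficit is therefore at most $7m^8R_1/s$, and the expected time to stability is at most $7m^9R_1/s$. By Markov's inequality, the sequential process is stable after $t=\lfloor28m^9R_1/s\rfloor$ rounds with probability at least $3/4$.

It remains to return to the algorithm. From a matching with $b\ge1$ poor leaders, the sets of active leaders in the two processes have total variation distance $bs\big(1-(1-s)^{b-1}\big)\le m^2s^2$. So the processes can be coupled to agree for $t$ rounds, except with probability at most $tm^2s^2\le28m^{11}R_1s\le1/4$. The algorithm is then stable after $t$ rounds with probability at least $1/2$, which proves (ii).

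For the last assertion of the theorem, (i) gives $r_1\le2m^2\T_1$ for every choice of $p,q$. Conversely, taking $s=1/(112\,m^{11}R_1)$ in (ii) gives $\T_1=O(m^{20}R_1^2)$.

\end{document}
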